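# ATTAINABLE CONVERGENCE RATES AND INPUT DESIGN FOR GRADIENT-BASED ADAPTIVE ESTIMATORS AT FINITE GAIN

Claude

*Autonomous unpublished manuscript*

**Abstract** The exponential convergence rate of the homogeneous LMS algorithm is studied at gains which need not be small. For stationary ergodic regressors of unit length and given nonsingular covariance, the possible curves of rate against gain are determined up to approximation: they are the Green potentials obeying two explicit inequalities. For regressors of length at most one but of unrestricted structure, this gives in closed form the best rate that can be guaranteed over a gain interval with midpoint at most one. For scalar inputs and an exactly known gain, altering a vanishing fraction of the samples is shown to make all modes converge equally fast. This holds for the LMS transversal filter under a bound on the gain, and for a normalized estimator of any known stable, coprime, noise-free plant. To first order in the gain, the best input for such a plant maximizes the trace of the regressor covariance rather than its minimum eigenvalue.

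**Keywords** adaptive systems; identification; experiment design; convergence rate; Lyapunov exponents; potential theory.

## 1 INTRODUCTION

A gradient-based adaptive estimator fits the model $y_k\approx X_k'\theta$, with regressors $X_k\in\mathbb R^N$ and $N\ge2$, by the recursion

$$\hat\theta_{k+1}=\hat\theta_k+\mu b_k(y_k-X_k'\hat\theta_k). \tag{1.1}$$

The LMS choice $b_k=X_k$ gives the homogeneous error equation

$$v_{k+1}=(I-\mu X_kX_k')v_k. \tag{1.2}$$

The choice $b_k=X_k/|X_k|^2$ gives the same equation with regressors of unit length. The normalization $b_k=X_k/(1+\mu|X_k|^2)$, customary in adaptive control (Goodwin and Sin (1984)), gives

$$v_{k+1}=(I+\mu X_kX_k')^{-1}v_k. \tag{1.3}$$

With $\Phi_m$ the transition matrix over the first $m$ steps, we define the convergence rate and the covariance by

$$\rho(\mu)=\liminf_{m\to\infty}\Big(-\frac1m\log\|\Phi_m\|\Big),\qquad R=\lim_{m\to\infty}\frac1m\sum_{k=1}^mX_kX_k'. \tag{1.4}$$

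For bounded stationary ergodic regressors, $R=E[X_kX_k']$, and for each $\mu$ the rate is almost surely a limit equal to $\lim(-m^{-1}E\log\|\Phi_m\|)$ (Furstenberg and Kesten (1960)).

Earlier work on $\rho$ follows two main lines. The first bounds it under excitation or mixing conditions (Sondhi and Mitra (1976), Guo et al. (1997), Bresler et al. (2020)). The order of the worst rate under persistent excitation has been found, in continuous time and fixed dimension, by Chitour et al. (2020).

The second fixes the regressor process and lets the gain become small. Bitmead, Anderson and Ng (1984) showed that the rate is then at least about $\mu\lambda_{\min}(R)$, and proposed choosing the input to maximize $\lambda_{\min}(R)$. This criterion was developed by Mareels et al. (1987) and Fu and Sastry (1991). Its originators cautioned that their estimate might be conservative. There is also a question of the order of limits, since a designer is given the gain first and chooses the signal afterwards. We therefore ask what the covariance determines about the rate at a given gain, and which input is then best.

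Section 2 answers the first question for stationary ergodic unit regressors, by describing up to approximation all curves $\rho(\mu)$ compatible with a given nonsingular $R$. Section 3 deduces that, for (1.2) with $|X_k|\le1$, $0<a<b$ and $a+b\le2$, the best rate which can be guaranteed for all gains in $[a,b]$ is

$$\min\left\{\frac{2a}{2-a}\,K\!\left(\frac{a(2-b)}{b(2-a)}\right)\lambda_{\min}(R),\ \ \frac{\operatorname{tr}R}{N}\log\frac1{1-a}\right\}, \tag{1.5}$$

where $K$ is the complete elliptic integral of the first kind. The upper bound applies to all such regressors, but those constructed to approach it need not come from a scalar input. We then treat scalar inputs at a single known gain, for (1.2) with a transversal filter and for (1.3) with a known noise-free plant. There, under the conditions of Section 3, the minimum eigenvalue imposes no limit on the rate.

## 2 CONVERGENCE RATE CHARACTERIZATION

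In this section the algorithm is (1.2) and $|X_k|\le1$. Put $z=1-\mu$, so that

$$\Phi_m(z)=\big(I-(1-z)X_mX_m'\big)\cdots\big(I-(1-z)X_1X_1'\big), \tag{2.1}$$

and let $z$ range over the complex unit disc $D$. Each factor is normal, with eigenvalues $1$ and $1-|X_k|^2+z|X_k|^2$, and is therefore a contraction. For unit regressors $\Phi_m$ is unitary on $|z|=1$ and has determinant $z^m$, whence

$$|z|^{m/N}\le\|\Phi_m(z)\|\le1. \tag{2.2}$$

We shall use the subharmonicity of Lyapunov exponents in an analytic parameter, an idea due to Herman (1983) and Craig and Simon (1983). For a positive measure $\nu$ on $D$ write

$$g(z,\zeta)=\log\left|\frac{1-\bar\zeta z}{z-\zeta}\right|,\qquad G\nu(z)=\int g(z,\zeta)\,d\nu(\zeta),\qquad c(\nu)=\int\frac{1-|\zeta|^2}{|1-\zeta|^2}\,d\nu(\zeta). \tag{2.3}$$

By the Riesz decomposition theorem, a nonnegative superharmonic function on $D$ which tends to zero at the boundary equals the Green potential $G\nu$ of a unique measure $\nu$ (Ransford (1995)). We call $\nu$ symmetric if it is invariant under complex conjugation.

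The covariance enters through the following form of the sensitivity integral of Bode (1945).

**Lemma 1**

*Let $|X_k|\le1$, $\Lambda_m=\lambda_{\min}\big(\sum_{k\le m}X_kX_k'\big)$ and $z(w)=(w-1)/(w+1)$. For every $t>0$,*

$$-\frac1{2\pi}\int_{-\infty}^{\infty}\log\|\Phi_m(z(t+iy))\|\,dy\le\Lambda_m. \tag{2.4}$$

The harder task is to show that there are no constraints beyond those implied by (2.2) and (2.4). It rests on the next result. The proofs of all lemmas are in the appendix.

**Lemma 2**

*Let $\nu$ be symmetric, with a bounded density of compact support in $D$. Suppose that $N\,G\nu(z)\le(1-\delta)\log(1/|z|)$ on $D$ for some $\delta>0$, and put $c=c(\nu)$. For each large $T$ there are real unit vectors $x_1,\dots,x_T$, depending on $T$, whose product (2.1) satisfies, as $T\to\infty$,*

$$-T^{-1}\log\|\Phi_T(z)\|\to G\nu(z)\quad\text{uniformly for }-1\le z\le1, \tag{2.5}$$

$$\Sigma_T:=T^{-1}\sum_{k=1}^Tx_kx_k'\to\Sigma:=cI+(1-Nc)e_Ne_N'. \tag{2.6}$$

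Here $e_1,\dots,e_N$ are the coordinate vectors. Call a symmetric positive measure $\nu$ *admissible for $R$* if

$$G\nu(z)\le\frac1N\log\frac1{|z|}\ \ \text{on }D,\qquad c(\nu)\le\lambda_{\min}(R). \tag{2.7}$$

The two lemmas lead to the main theorem.

**Theorem 1**

*Let $R$ be positive definite with trace one.*

*(a) For every stationary ergodic process of unit regressors with covariance $R$ there is an admissible $\nu$ such that*

$$\rho(\mu)=G\nu(1-\mu),\qquad0<\mu<2.$$

*(b) For every admissible $\nu$ there is a sequence of stationary, exponentially mixing processes of unit regressors, each with covariance exactly $R$, whose rates converge to $G\nu(1-\mu)$ at every $\mu\in(0,2)$. The convergence is uniform on compact intervals on which the limit is finite and continuous.*

**Proof**

(a) The function $h_m(z)=-m^{-1}E\log\|\Phi_m(z)\|$ is superharmonic, and by (2.2) lies between $0$ and $N^{-1}\log(1/|z|)$. Stationarity gives $h_{2m}\ge h_m$. The increasing limit $h$ along powers of two is thus superharmonic and obeys the same bounds, so $h=G\nu$. The measure is symmetric because $h(\bar z)=h(z)$, and $\rho(\mu)=h(1-\mu)$.

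It remains to bound $c(\nu)$. If $\zeta=z(\omega)$, the integrand defining $c(\nu)$ equals $\operatorname{Re}\omega$, and

$$\frac1{2\pi}\int g(z(t+iy),\zeta)\,dy=\frac1{4\pi}\int\log\frac{y^2+(t+\operatorname{Re}\omega)^2}{y^2+(t-\operatorname{Re}\omega)^2}\,dy=\min(t,\operatorname{Re}\omega).$$

Take expectations in (2.4), note that $E\Lambda_m\le m\lambda_{\min}(R)$, and pass to the increasing limit. This gives $\int\min(t,\operatorname{Re}\omega)\,d\nu\le\lambda_{\min}(R)$. Now let $t\to\infty$.

(b) Restrict $\nu$ to $|\zeta|\le1-1/j$, convolve it with the uniform distribution on the disc of radius $1/(2j)$, and multiply by $1-1/j$. Call the result $\nu_j$. Since $g$ is superharmonic in $\zeta$, the continuous functions $G\nu_j$ increase to $G\nu$ everywhere. Since the integrand defining $c$ is harmonic, $c(\nu_j)<\lambda_{\min}(R)$. By Dini's theorem it suffices to approximate each $G\nu_j$ uniformly on $[-1,1]$. We may therefore assume that Lemma 2 applies and that $c<\lambda_{\min}(R)\le1/N$.

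We first obtain the exact covariance by rotating the block at random. Consider laws for an orthogonal matrix $Q$ having a bounded density with respect to Haar measure. The matrices $E[Q\Sigma Q']$ form a convex set. Its closure contains $cI+(1-Nc)qq'$ for every unit $q$, hence every matrix $M\ge cI$ of trace one, and hence a neighbourhood of $R$ among symmetric matrices of trace one.

We can thus select finitely many laws whose matrices are the vertices of a simplex with $R$ in its interior. For large $T$ this remains true with $\Sigma_T$, which also has trace one, in place of $\Sigma$. Some mixture $\pi_T$ of these laws then gives $E[Q\Sigma_TQ']=R$, and its density is bounded independently of $T$.

Now concatenate independent blocks. Each has length $L=T$ or $T+1$ with equal probability, and consists of the $L$ vectors of Lemma 2 multiplied by one matrix $Q$ with law $\pi_L$. The current block and the position within it form a Markov chain, which satisfies Doeblin's condition because the two lengths are coprime. Its stationary version gives an exponentially mixing regressor process with covariance $R$.

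Let $z\in[-1,1]$ and let $w$ be a leading right singular vector of $\Phi_L(z)$. For each unit $v$ we have $|Q\Phi_LQ'v|\ge\|\Phi_L\|\,|w'Q'v|$. The logarithm of a coordinate is integrable on the sphere, so

$$\log\|\Phi_L\|-C\le E\big[\log|Q\Phi_LQ'v|\ \big|\ L\big]\le\log\|\Phi_L\|, \tag{2.8}$$

with $C$ independent of $T$, $z$ and $v$.

Apply the left inequality successively to the independent blocks, and bound their product from above by the product of their norms. By (2.5) the rate per sample is $G\nu(z)+o(1)$, uniformly in $z$. The incomplete first block of the stationary version does not affect this limit, since deleting it cannot decrease the norm of the product and completing it cannot increase it.

∇∇∇

Theorem 1 is consistent with the small gain theory. The processes constructed are bounded and mixing, and each obeys the estimate of Bitmead et al. (1984) once $\mu$ is small compared with the reciprocal of its block length. The theorem describes what can happen outside that range, which is not uniform over processes with the same covariance.

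## 3 EXPERIMENT DESIGN AT FINITE GAIN

A change of signal level is equivalent to a change of gain, so a design should normally work over an interval $a\le\mu\le b$. We treat this case first. Let

$$K(r)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-r^2t^2)}},\qquad\kappa=\frac{2a}{2-a}K\!\left(\frac{a(2-b)}{b(2-a)}\right), \tag{3.1}$$

with $\kappa=\infty$ when $a=b$.

**Lemma 3**

*Let $0<a<b<2$.*

*(a) There is a positive measure $\nu_0$ on $[1-b,1-a]$ whose potential is continuous and equal to one on that interval, and for which $c(\nu_0)=1/\kappa$.*

*(b) There is a probability measure $\sigma$ on $[a,b]$ such that, for (1.2), every $m$ and all regressors with $|X_k|\le1$,*

$$-\int\log\|\Phi_m\|\,d\sigma(\mu)\le\kappa\Lambda_m. \tag{3.2}$$

*Part (b) also holds for (1.3), with $aK(a/b)$ in place of $\kappa$, for any $0<a<b$ and arbitrary regressors.*

**Theorem 2**

*Let $R$ be positive definite with $\operatorname{tr}R\le1$, and let $0<a\le b$, $a<1$, $a+b\le2$. For (1.2), taking the supremum over stationary ergodic regressors with $|X_k|\le1$ and covariance $R$,*

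$$\sup\ \inf_{a\le\mu\le b}\rho(\mu)=\min\left\{\kappa\lambda_{\min}(R),\ \frac{\operatorname{tr}R}{N}\log\frac1{1-a}\right\}. \tag{3.3}$$

*This value is approached by exponentially mixing processes. No deterministic sequence with the same bound and covariance exceeds it.*

**Proof**

Write $\tau=\operatorname{tr}R$ and let $r^*$ be the right side of (3.3). For $a<b$, divide (3.2) by $m$, take expectations in the random case, and apply Fatou's lemma. This gives $\inf\rho\le\kappa\lambda_{\min}(R)$. At $\mu=a$, convexity gives

$$-N\log\|\Phi_m\|\le-\log\det\Phi_m=-\sum_k\log(1-a|X_k|^2)\le\log\frac1{1-a}\sum_k|X_k|^2,$$

which is the other upper bound.

For the converse let $a<b$ and $\nu=(r^*/\tau)\nu_0$. Then $c(\nu)\le\lambda_{\min}(R/\tau)$. On $[1-b,1-a]$ we have $|z|\le1-a$, so $N\,G\nu\le\log(1/|z|)$ there. Since $G\nu$ is harmonic elsewhere and vanishes on the circle, the minimum principle extends this inequality to $D$. Thus $\nu$ is admissible for $R/\tau$.

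Theorem 1(b) supplies unit regressors whose rates tend to $r^*/\tau$ uniformly on $[a,b]$. At each instant, independently, present the next of these regressors with probability $\tau$ and a zero regressor otherwise. This preserves Doeblin's condition and multiplies both covariance and rate by $\tau$. The case $a=b$ follows by letting $b$ decrease to $a$.

∇∇∇

For small gains with $a/b$ fixed, (3.3) is asymptotic to

$$a\,\min\{K(a/b)\lambda_{\min}(R),\ \operatorname{tr}R/N\}.$$

The factor $K(a/b)$ always exceeds $\pi/2$. It is about $1.69$, $2.28$ and $3.36$ for $a/b=0.5$, $0.9$ and $0.99$, and it diverges logarithmically as $a/b\to1$. It is the exact factor by which the estimate $a\lambda_{\min}(R)$ can be surpassed when $R$ is sufficiently ill conditioned. The criterion (3.3) is concave in $R$, and it passes from the minimum eigenvalue to the trace as the tolerance on the gain shrinks.

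We turn next to regressors generated by a scalar input $u_k$, at one known gain. All signals vanish for $k\le0$. Two cases are considered.

*Case T (transversal filter).* The algorithm is (1.2), $X_k=(u_k,\dots,u_{k-N+1})'$, and $\mu\sup_k|X_k|^2<1$.

*Case P (pole-zero plant).* The algorithm is (1.3), with any $\mu>0$. The plant is $A(q^{-1})y_k=B(q^{-1})u_k$, where $q^{-1}$ is the delay. The polynomials $A,B$ are coprime, $A(0)=1$, $1/A$ is stable, and $\max(\deg A,\deg B)=n\ge1$. Here $N=2n+1$ and

$$X_k=(y_{k-1},\dots,y_{k-n},u_k,\dots,u_{k-n})'.$$

In both cases we can write

$$X_k=S\xi_k,\qquad\xi_k=(f_k,\dots,f_{k-N+1})', \tag{3.4}$$

with $S$ invertible and $f$ a freely chosen scalar signal. In Case T, $S=I$ and $f=u$. In Case P, $u=Af$, $y=Bf$ and $S$ is a Sylvester matrix. A dependence among its rows would give $pB+rA=0$ for polynomials of degree at most $n$ with $p(0)=0$. Coprimeness makes $(p,r)$ a constant multiple of $(A,-B)$, and $p(0)=0$ makes the constant zero.

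A *burst* is a finite string of values of $f$ with zeros on either side. Its matrix $\Psi(f)$ is the product of the step matrices while the string passes through the window $\xi_k$. The matrices of bursts separated by $N-1$ zeros multiply. Although each step is a symmetric contraction, bursts can produce any rotation exactly, apart from scale.

**Lemma 4**

*In either case there are $\ell$ and $\eta$ such that every matrix in $SO(N)$ is a positive multiple of $\Psi(f)$ for a burst of length $\ell$ with all $|f_i|<\eta$. In Case T any $\eta>0$ with $\mu N\eta^2<1$ may be prescribed.*

Equalizing Lyapunov exponents by exchanging fast and slow directions is a known device; see Arnold et al. (1983), Bochi and Viana (2005) and Bochi and Morris (2015). In those works the matrices themselves are perturbed. Lemma 4 shows that the exchanges can be made through the scalar input alone.

**Theorem 3**

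*In Case T or Case P, fix the gain, the system and a bounded input $u$. There is a bounded input $\tilde u$, differing from $u$ at only $O(\sqrt m)$ of the first $m$ instants, whose transition matrices satisfy*

$$\log\|\tilde\Phi_m\|=\frac1N\log\det\Phi_m+O(\sqrt m). \tag{3.5}$$

*In Case T the altered samples may be taken arbitrarily small.*

**Proof**

The signal $f$ is bounded. Divide time into consecutive frames. Frame $i$ consists of a slot of length $\ell$, a segment of length $i$ and a second slot of length $\ell$, each followed by a gap of length $N-1$. Keep $f$ on the segments and set it to zero on the gaps.

Segment $i$ is now a burst, whose matrix has positive determinant. Write this matrix as $U_i\Delta_iV_i'$, with $U_i,V_i\in SO(N)$ and $\Delta_i$ positive diagonal. The diagonal entries may be put in any order. By Lemma 4, fill the first slot to produce a multiple of $V_i$ and the second to produce a multiple of $U_i'$. The matrix of the frame is then a multiple of $\Delta_i$.

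Order the entries of $\Delta_i$ oppositely to those of $\Delta_{i-1}\cdots\Delta_1$. When two vectors are oppositely ordered, corresponding differences of entries have opposite signs. The spread of their sum, its largest entry minus its smallest, is therefore at most the larger of their spreads. Applied to logarithms, this gives for condition numbers

$$\log\operatorname{cond}(\Delta_i\cdots\Delta_1)\le\max_{j\le i}\log\operatorname{cond}\Delta_j=O(i),$$

since all step matrices and their inverses are uniformly bounded.

Time $m$ lies in a frame with $i=O(\sqrt m)$, and the incomplete frame contributes a further $O(i)$. Thus $\log\operatorname{cond}\tilde\Phi_m=O(\sqrt m)$. Only $O(\sqrt m)$ inputs and regressors have been altered, so $\log\det\tilde\Phi_m=\log\det\Phi_m+O(\sqrt m)$. These two estimates give (3.5).

∇∇∇

The alteration leaves the power, the spectrum and the covariance unchanged. Since always $\|\Phi_m\|\ge(\det\Phi_m)^{1/N}$, the optimal rate under constraints on such time averages is exactly the supremum of the lower time average of

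$$-\frac1N\log(1-\mu|X_k|^2)\quad\text{in Case T},\qquad\frac1N\log(1+\mu|X_k|^2)\quad\text{in Case P}.$$

For a transversal filter this determinant bound is met by perfect sequences, whose covariance is a multiple of the identity (Antweiler and Dörbecker (1994)). Theorem 3 meets it however coloured the input may be. For a plant we obtain the following answer to the power-constrained problem of Bitmead et al. (1984).

**Corollary**

*In Case P let $\rho^*$ be the supremum of $\rho(\mu)$ over bounded inputs with $\limsup m^{-1}\sum_{k\le m}u_k^2\le P$. Put $\tau^*=P\,(n\|B/A\|_\infty^2+n+1)$. Then*

$$\frac1{2N}\log(1+2\mu\tau^*)\le\rho^*\le\frac1N\log(1+\mu\tau^*), \tag{3.6}$$

*with equality on the right if $|B/A|$ attains its maximum at frequency $0$ or $\pi$. In particular $\rho^*=\mu\tau^*/N+O(\mu^2)$.*

**Proof**

Parseval's inequality bounds the upper time average of $|X_k|^2$ by $\tau^*$, and Jensen's inequality gives the upper bound. For the lower bound apply Theorem 3 to a sinusoid of power $P$ at the peak frequency. In the steady state $|X_k|^2$ has mean $\tau^*$ and lies in $[0,2\tau^*]$, where $\log(1+\mu x)$ lies above its chord. At frequency $0$ or $\pi$ it is constant.

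∇∇∇

The number $\tau^*$ is the largest attainable trace of $R$. If a zero of the plant is moved towards a fixed pole, $S$ tends to a singular matrix and the largest attainable $\lambda_{\min}(R)$ tends to zero. Yet $\tau^*/N$ stays above $P/2$. The optimum can therefore exceed the value predicted by the minimum eigenvalue criterion by an arbitrarily large factor.

This advantage requires precision. The input used in the corollary has a covariance of rank at most two, so by Lemma 3(b) it guarantees no positive rate throughout any nondegenerate interval of gains. More generally, guaranteeing the rate $r$ for (1.3) on $[a,b]$ requires $\lambda_{\min}(R)\ge r/(aK(a/b))$. At finite gain, then, the minimum eigenvalue limits the combination of speed and tolerance.

## 4 CONCLUSIONS

We have determined, up to approximation, the curves of convergence rate against gain which stationary ergodic unit regressors of a given nonsingular covariance can produce. The covariance enters through a single integral constraint. For bounded regressors this gave the exact design criterion (3.3) over an interval of gains.

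For the two scalar-input structures of Section 3 at a known gain, the design problem was reduced exactly to maximizing an average logarithmic determinant, which to first order is the trace of the covariance.

The results are asymptotic and concern the homogeneous equations. The constructions may use long blocks, and those for Case P require an exactly known, noise-free plant. For scalar inputs and an interval of gains, (3.3) is an upper bound whose sharpness we have not determined.

## Appendix

**Proof of Lemma 1**

Let $e$ be a unit eigenvector belonging to $\Lambda_m$ and put $\varphi(w)=e'\Phi_m(z(w))e$. In the right half plane $\varphi$ is analytic and $|\varphi|\le\|\Phi_m\|\le1$. Since $1-z(w)=2/(w+1)$, we have $\varphi(w)=1-2\Lambda_m/w+O(w^{-2})$ at infinity. The Poisson inequality in $\operatorname{Re}w>t$ gives, for $x>0$,

$$-\frac1\pi\int\frac{x^2}{x^2+y^2}\log|\varphi(t+iy)|\,dy\le-x\log|\varphi(t+x)|.$$

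As $x\to\infty$ the right side tends to $2\Lambda_m$, and monotone convergence gives (2.4).

**Proof of Lemma 2**

We write down a diagonal matrix with the desired behaviour, cancel its poles by an exponentially small correction, and factor the result into LMS steps. The cancellation is modelled on the residue conditions for solitons (Zakharov and Shabat (1972)); related constrained Green potentials occur for soliton gases (Kuijlaars and Tovbis (2021)). The factorization is that of Potapov (1955). Below, a dot denotes $d/dz$ and a prime denotes transposition without conjugation.

*Choice of zeros.* Tile the upper half plane by squares $q$ of side $T^{-1/4}$. Each has $T\nu(q)=O(T^{1/2})$. Divide each into $\lceil CT^{1/4}\rceil^2$ equal square cells, with $C$ a large constant. Assign $\lfloor T\nu(q)\rfloor$ cell centres to each index $i=1,\dots,N-1$, using no centre twice. Let $Z_i$ consist of the points assigned to $i$ and their conjugates, and let $Z$ be the union of the $Z_i$.

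For large $T$, the set $Z$ lies in a fixed disc $|\zeta|\le r<1$. Its points are at distance at least a constant times $T^{-1/2}$ from each other and from the real axis. Only $O(T^{1/2})$ squares meet the support of $\nu$, so $T^{-1}\sum_{\zeta\in Z_i}\delta_\zeta\to\nu$ weakly.

If $z\in[-1,1]\cup Z$, then for every $\epsilon>0$ at most $O(T\epsilon^2)$ other points of $Z$ lie within $\epsilon$ of $z$. Summation over dyadic annuli shows that, for small $\epsilon$, these contribute $O(\epsilon^2\log(1/\epsilon))$ to $T^{-1}\sum g(z,\zeta)$. The same bound holds for the corresponding part of $G\nu$. The kernel $g$ truncated at any height is jointly continuous, so weak convergence gives

$$\frac1T\sum_{\zeta\in Z_i,\ \zeta\ne z}g(z,\zeta)=G\nu(z)+o(1)\quad\text{uniformly on }[-1,1]\cup Z. \tag{A.1}$$

*The diagonal model.* Define $\Delta=\operatorname{diag}(d_1,\dots,d_N)$ by

$$d_i(z)=\prod_{\zeta\in Z_i}\frac{z-\zeta}{1-\bar\zeta z}\quad(i<N),\qquad d_N(z)=\frac{z^T}{d_1(z)\cdots d_{N-1}(z)}.$$

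This matrix has real coefficients and determinant $z^T$. It is unitary on the circle, and $\Delta(1)=I$.

On $[-1,1]$, (A.1) gives $T^{-1}\log|d_i|=-G\nu+o(1)$ for $i<N$, while

$$T^{-1}\log|d_N|=\log|z|+(N-1)G\nu+o(1)\le-G\nu+o(1).$$

Hence

$$-T^{-1}\log\|\Delta(z)\|\to G\nu(z)\quad\text{uniformly on }[-1,1]. \tag{A.2}$$

Also $\dot d_i(1)=\sum_{\zeta\in Z_i}(1-|\zeta|^2)/|1-\zeta|^2$ for $i<N$, and $\sum_{i\le N}\dot d_i(1)=T$. Therefore

$$T^{-1}\dot\Delta(1)\to\Sigma. \tag{A.3}$$

*Cancellation of poles.* At $\zeta\in Z_i$, the entry $d_i$ has a simple zero and $d_N$ has a simple pole. Choose $\alpha_\zeta$, with $\alpha_{\bar\zeta}=\overline{\alpha_\zeta}$, so that

$$\alpha_\zeta^2\,\dot d_i(\zeta)+\operatorname{Res}_\zeta d_N=0. \tag{A.4}$$

By (A.1) and the hypothesis on $\nu$,

$$T^{-1}\log|\alpha_\zeta|^2=\log|\zeta|+N\,G\nu(\zeta)+o(1)\le\delta\log r+o(1).$$

The $\alpha_\zeta$ are thus uniformly exponentially small. Put

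$$\beta_i(z)=\sum_{\zeta\in Z_i}\frac{\alpha_\zeta}{z-\zeta},\qquad U=I+\sum_{i<N}\beta_i\,e_Ne_i',\qquad\Xi=U\Delta U'.$$

On $[-1,1]$ and on the circle, $U=I+O(\epsilon_T)$ with $\epsilon_T$ exponentially small. The entries of $\Xi$ which can be nonzero are $d_i$ and $d_i\beta_i$ for $i<N$, and $d_N+\sum_{i<N}d_i\beta_i^2$. By (A.4), none has a pole in the closed disc. Moreover $\Xi$ has real coefficients and determinant $z^T$.

*Factorization.* Choose a real unit vector $x_1$ with $\Xi(0)x_1=0$. The matrix

$$\Xi(z)\big(I-(1-z)x_1x_1'\big)^{-1}=\Xi(z)\big(I-x_1x_1'+z^{-1}x_1x_1'\big)$$

has real coefficients, no pole in the closed disc, and determinant $z^{T-1}$. After $T$ such steps we obtain $\Xi=W\Phi_T$, where $\Phi_T$ is the product (2.1) for unit vectors $x_1,\dots,x_T$. Since $\det W=1$, both $W$ and $W^{-1}$ are analytic on the closed disc.

On the circle $\Delta$ and $\Phi_T$ are unitary, so $\|W^{\pm1}\|\le1+O(\epsilon_T)$. The maximum principle extends this to the disc. For $z\in[-1,1]$ it follows that

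$$\|\Phi_T\|=(1+O(\epsilon_T))\|\Delta\|,\qquad\Phi_T'\Phi_T=\Delta^2+O(\epsilon_T\|\Delta\|^2). \tag{A.5}$$

The first relation and (A.2) prove (2.5).

Finally take $z=1-T^{-2}$. Expanding the product, and noting that the first two derivatives of $\log d_i$ are $O(T)$ near $1$, we find

$$\Phi_T=I-T^{-1}\Sigma_T+O(T^{-2}),\qquad\Delta=I-T^{-2}\dot\Delta(1)+O(T^{-2}).$$

The second relation in (A.5) then gives $\Sigma_T=T^{-1}\dot\Delta(1)+O(T^{-1})$, and (A.3) proves (2.6).

**Proof of Lemma 3**

For (1.2) put $s=\mu/(2-\mu)=(1-z)/(1+z)$, and for (1.3) put $s=\mu$. In either case $\Phi_m$ is analytic and contractive for $\operatorname{Re}s>0$. Let $[p,q]$ be the image of $[a,b]$. The Schwarz-Christoffel integral

$$H(s)=\int_0^{s/p}\frac{dt}{\sqrt{(1-t^2)(1-p^2t^2/q^2)}}$$

maps the first quadrant onto a rectangle of width $K(p/q)$. The imaginary axis goes to the left side, $[p,q]$ to the right side, and the rest of the positive axis to the horizontal sides.

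By reflection, $h=\operatorname{Re}H/K(p/q)$ extends to the harmonic measure of the slit $[p,q]$ in the right half plane. It is continuous and superharmonic, equals one on the slit, and vanishes on the boundary of the half plane. For small real $s$,

$$h(s)=\frac{s}{pK(p/q)}+o(s). \tag{A.6}$$

For (a), the Riesz theorem in the variable $z$ gives $h=G\nu_0$, with $\nu_0$ carried by the slit. Expanding $g$ at $z=1$ gives $G\nu_0(1-\mu)=c(\nu_0)\mu+o(\mu)$. Since $s\sim\mu/2$, (A.6) yields $c(\nu_0)=1/\kappa$.

For (b), restrict to the slit the harmonic measure seen from a real point $s\in(0,p)$, and divide by $h(s)$. Call this probability measure $\sigma_s$, and let $\sigma$ be a weak limit along a sequence $s\downarrow0$. With $\varphi=e'\Phi_me$ as in Lemma 1, the function $\log|\varphi|$ is subharmonic and nonpositive, so

$$-\int\log|\varphi|\,d\sigma_s\le-\frac{\log|\varphi(s)|}{h(s)}.$$

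We have $\varphi=1-\Lambda_m\mu+O(\mu^2)$. By (A.6) the right side tends to $2pK(p/q)\Lambda_m$ for (1.2), and to $pK(p/q)\Lambda_m$ for (1.3). The function $-\log|\varphi|$ is nonnegative, lower semicontinuous and at least $-\log\|\Phi_m\|$. Passing to the limit proves the claim.

**Proof of Lemma 4**

In Case T only bursts with $|f_i|<\eta$ are used. In either case the matrices $\Psi/(\det\Psi)^{1/N}$ form a semigroup $\mathcal S\subset SL(N,\mathbb R)$. We prove two statements.

(i) The bursts of some fixed length and bounded amplitude produce a nonempty open subset $O$ of $SL(N,\mathbb R)$.

(ii) $\mathcal S=SL(N,\mathbb R)$.

These suffice. Finitely many translates $MO$ with $M\in\mathcal S$ then cover the compact group $SO(N)$, and the bursts concerned can be padded with zeros to a common length.

*An accessibility algebra.* We adapt a standard argument; compare Jurdjevic and Sussmann (1972). Let $\mathfrak a(f)$ be the span of $I$ and the matrices $(\partial\Psi/\partial f_i)\Psi^{-1}$ at $f$. Let $f*r$ denote the burst $r$, followed by $N-1$ zeros and then $f$. Then

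$$\mathfrak a(f*r)\supset\mathfrak a(f)+\Psi(f)\,\mathfrak a(r)\,\Psi(f)^{-1}. \tag{A.7}$$

Choose $f^0$ so that $\mathfrak a=\mathfrak a(f^0)$ has the largest possible dimension. Taking $f=f^0$ in (A.7) shows that conjugation by $\Psi(f^0)$ maps every $\mathfrak a(r)$ into $\mathfrak a$. In particular it maps $\mathfrak a$ onto itself, and so $\mathfrak a(r)\subset\mathfrak a$ for all $r$.

Taking $r=f^0$ now shows that $\mathfrak a$ is invariant under conjugation by every $\Psi(f)$. Differentiation at $f=f^0$ shows that $\mathfrak a$ is a Lie algebra. If it consists of all matrices, then (i) follows from the implicit function theorem at $f^0$.

*Case T.* Let $J$ be the shift with $Je_i=e_{i+1}$ and $Je_N=0$, and let $E_{ij}=e_ie_j'$. Take a pulse of height $\beta\in(0,\eta)$, followed $d$ instants later by one of height $s$, where $1\le d<N$. Put $z=1-\mu\beta^2$.

When $s=0$, step $k$ multiplies coordinate $k$ by $z$. For $d<k\le N$, the derivative of step $k$ with respect to $s$ is $-\mu\beta(E_{k,k-d}+E_{k-d,k})$. The other steps have zero derivative. Hence

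$$\Psi=zI-\mu\beta s\,\big(zJ^d+(J')^d\big)+O(s^2).$$

The traceless matrices $zJ^d+(J')^d$ therefore lie in $\mathfrak a$. By taking $s=t/j$ and $j$th powers, we see that their one-parameter groups, for both signs of $t$, lie in the closure of $\mathcal S$.

Using two values of $\beta$, the Lie algebra generated by these matrices contains each $J^d$ and $(J')^d$. Now $J^{N-1}=E_{N1}$, and for $1\le d\le N-2$,

$$[[J,J'],J^d]=E_{d+1,1}+E_{N,N-d},\qquad[(J')^{N-1-d},E_{N1}]=E_{d+1,1}-E_{N,N-d}.$$

The algebra thus contains $E_{i1}$ and, by transposition, $E_{1i}$ for every $i>1$. These generate all traceless matrices. This proves (i), and also shows that $\mathcal S$ is dense. For any $M\in SL(N,\mathbb R)$ the open set $MO^{-1}$ meets $\mathcal S$, so $M\in\mathcal SO\subset\mathcal S$. This proves (ii).

*Case P: isolating one regressor.* Absorb $\sqrt\mu$ into $S$, and write $s_i=Se_i$ and $F(X)=(I+XX')^{-1}$. The burst $p=(\lambda,\lambda^2,\dots,\lambda^N)$ produces regressors $Y_1,\dots,Y_L$, where $L=2N-1$.

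For $k<N$, the directions of both $Y_k$ and $Y_{k+1}$ tend to that of $s_1$ as $\lambda\to\infty$. For $N\le k<L$, both tend to that of $s_N$ as $\lambda\downarrow0$. Each $Y_k'Y_{k+1}$ is thus a nonzero polynomial in $\lambda$. Fix $\lambda>0$ at which none vanishes.

Let $\Pi$ be the product, in time order, of the orthogonal projections onto $Y_1^\perp,\dots,Y_L^\perp$. Each projection after the first maps the preceding hyperplane bijectively onto its own. Hence

$$\ker\Pi=\mathbb Rs_1,\qquad\operatorname{range}\Pi=s_N^\perp.$$

For any $X\in\mathbb R^N$ form the burst consisting of $tp$, then the $N$ samples which fill the window with $S^{-1}X$, then $tp$ again, with no gaps. Its regressors are $tY_k+O(1)$ for $k=1,\dots,L$, then $X$, then $tY_k+O(1)$ again. Its matrix is therefore $\Pi_t^+(X)F(X)\Pi_t^-(X)$, where as $t\to\infty$, uniformly for bounded $X$,

$$\Pi_t^\pm(X)\to\Pi,\qquad t^{-2L}\Pi_t^+(X)^{-1}\to Y_1Y_1'\cdots Y_LY_L'=\gamma s_1s_N',\quad\gamma\ne0. \tag{A.8}$$

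We also use small bursts, for which

$$\Psi(\epsilon f)=I-\epsilon^2S\,\Theta(f)\,S'+O(\epsilon^4),\qquad\Theta(f)=\sum_k\xi_k\xi_k'. \tag{A.9}$$

Single pulses and pairs of pulses show that the $\Theta(f)$ span the symmetric Toeplitz matrices.

*Case P: irreducibility.* Suppose that a proper nonzero subspace $V$ is invariant under all bursts. By (A.8) it is invariant under every $\Pi F(X)\Pi$, and so under every $\Pi XX'\Pi$. Either $\Pi V=0$, or $V$ contains the range of $\Pi$. Thus $V=\mathbb Rs_1$ or $V=s_N^\perp$.

By (A.9), $V$ is also invariant under the symmetric matrices $S\Theta S'$ for all symmetric Toeplitz $\Theta$. Hence for $i=1$ or $i=N$, the vector $\Theta S's_i$ is always a multiple of $e_i$. The choice $\Theta=I$ makes $S's_i$ a nonzero multiple of $e_i$, and the matrix of all ones then gives a contradiction. So no such $V$ exists.

A subspace invariant under $\mathfrak a$ is invariant under every burst, because $\Psi(\epsilon f)$ solves a linear differential equation in $\epsilon$ with coefficients in $\mathfrak a$ and initial value $I$. Thus $\mathfrak a$ is irreducible too.

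*Case P: proof of (i).* Differentiate (A.9), divide by $\epsilon$ and let $\epsilon\to0$. This shows that $S\Theta S'\in\mathfrak a$ for every symmetric Toeplitz $\Theta$. The matrix of all ones then gives a projection $ww'\in\mathfrak a$, with $|w|=1$.

The algebra splits into eigenspaces of commutation with $ww'$. Their members are, respectively, matrices $vw'$ with $v\perp w$, matrices $wv'$ with $v\perp w$, and matrices commuting with $ww'$.

Let $V=\{v\perp w:vw'\in\mathfrak a\}$. Matrices of the first two kinds map everything into $\mathbb Rw+V$. A matrix $M$ of the third kind has $Mw=\alpha w$ and $[M,vw']=(Mv-\alpha v)w'$, so it preserves $\mathbb Rw$ and $V$. Irreducibility gives $V=w^\perp$. The same argument for the transposed algebra gives $wv'\in\mathfrak a$ for all $v\perp w$. These matrices, their commutators and $ww'$ span all matrices, which proves (i).

*Case P: proof of (ii).* We use the following case of a theorem of San Martin and Tonelli (1995): a subsemigroup of $SL(N,\mathbb R)$ which has nonempty interior, and which can carry any line through the origin onto any other, is the whole group.

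First let $s_1'\Pi v\ne0$ and $s_N'\phi\ne0$. Put $v_t(X)=\Pi_t^-(X)v$, and let $\phi_t(X)$ be the unit vector along $\Pi_t^+(X)^{-1}\phi$. By (A.8) these converge, uniformly for bounded $X$, to constant vectors which are not orthogonal. The continuous map

$$X\mapsto\frac{2v_t(X)}{v_t(X)'\phi_t(X)}-\phi_t(X)$$

therefore converges uniformly on bounded sets to a constant. For large $t$ it maps the closed unit ball about that constant into itself, and Brouwer's theorem gives a fixed point $X$.

At this point $X'\phi_t=1$, so $(I+XX')\phi_t=\phi_t+X$ is a nonzero multiple of $v_t$. Consequently $\Pi_t^+F(X)\Pi_t^-$ carries the line of $v$ onto that of $\phi$.

The restrictions on $v$ and $\phi$ exclude one hyperplane each; here $s_1'\Pi\ne0$ because $s_1$ and $s_N$ are independent. By irreducibility, the orbit of a nonzero vector under the burst matrices, or under their inverses, lies in no hyperplane. One further burst at each end therefore removes the restrictions. The quoted theorem now gives (ii).
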